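# Pad-and-Permute: The Minimum Rate of Each User in Minimal Secure Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

In minimal secure computation, Alice and Bob use common randomness and one codeword each to let Carol learn a function of their inputs and nothing else. The expand-and-randomize scheme of Zhao and Sun solves this problem when the function embeds suitably in a finite field or a ring of integers. We give a scheme that needs no embedding. For every function, it attains the minimum rate of either user under perfect security, when the rate of the other user is unrestricted. The minimum is found in closed form for zero error, and also for vanishing error with i.i.d. input pairs under which every output has positive probability. In the latter setting we prove a strong converse and obtain the entire rate region for several classes of functions. These include AND, whose region Zhao and Sun left open. Finally, for almost all Boolean functions of two $m$-ary inputs, scalar codes need $4\log m-2\log\log m-O(1)$ bits in total. The previous lower bound was $3\log m-O(\log\log m)$.

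## 1 Introduction

Information theory asks for the exact amount of communication that a task requires. For secure computation, exact answers are rare even in the minimal model of Feige, Kilian, and Naor [1], also called private simultaneous messages [2]. Here Alice holds $W_1$, Bob holds $W_2$, and both know a random variable $Z$ that is hidden from Carol. They send her codewords $X_1$ and $X_2$, which must determine $f(W_1,W_2)$ and disclose nothing further.

For general Boolean functions of two $m$-ary inputs, the total cost is $O(\sqrt m)$ bits [3], recently improved to $2^{O((\log\log m)^2)}$ [4]. The best previous lower bound is $3\log m-O(\log\log m)$ [5] (see [4, Section 1.3]). Exact costs are known for particular functions [6, 7, 8]. The functions for which both codewords can be as short as the inputs are characterized in [9].

Our starting point is the expand-and-randomize scheme of Zhao and Sun [10]. Their main theorem states that one symbol of $\mathbb F_q$ or $\mathbb Z_n$ per user suffices whenever $f$ has a *feasible expanded function* over that structure. They prove optimality for independent uniform inputs when the structure has the size of the input alphabets, and they give examples where the scheme is not optimal. They also lower the rate by allowing vanishing error, and leave the optimal region in that regime open even for AND [10, Remark 4].

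The main contribution of this work is a scheme that applies to every function and is always optimal for one user of our choice. Consider the function of [10, Example 2], shown in Fig. 1, for which the code of [10] sends one of 7 symbols per user.

$$
\begin{array}{c|ccc} f&0&1&2\\\hline 0&0&1&1\\ 1&0&2&3\end{array}
\;\xrightarrow{\text{Pad}}\;
\begin{array}{c|ccc} &0&1&2\\\hline 0&0&1&1\\ 1&0&2&3\\ 2&\bot&3&2\end{array}
\;\xrightarrow{\text{Permute}}\;
\begin{array}{c|ccc} &0&1&2\\\hline 0&0&2&3\\ 1&\bot&3&2\\ 2&0&1&1\end{array}
$$

*Figure 1: Rows are indexed by $W_1$ and columns by $W_2$. The symbol $\bot$ is a blank. One of six equally likely row orders is shown.*

We first *pad* the table with a dummy row, so that columns sharing an output become rearrangements of each other. We then *permute* the rows uniformly at random. Alice sends the new position of her row, Bob sends his permuted column, and Carol reads off the entry. For inputs $(0,1)$ and $(0,2)$ alike, she sees a uniform ordering of $1,2,3$ and a pointer to $1$. Alice now uses 3 symbols and Bob uses 9. With independent uniform inputs and vanishing error, Alice's rate falls to $4/3$ bits, compared with about $2.75$ bits for the compressed $\mathbb F_7$ code. Neither 3 nor $4/3$ can be improved.

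Our first main result (Theorems 1 and 2) is the general form of this example. Remove repeated rows and columns, and let $F=f(W_1,W_2)$. Let $\alpha_1(v)$ be the largest number of times that output $v$ occurs in one column. Let $\kappa_1(v)$ be the class of outputs linked to $v$ through common columns. If Bob's rate is unrestricted, then Alice's minimum rate under perfect security is

$$
\log\max_k\sum_{v:\,\kappa_1(v)=k}\alpha_1(v)\quad\text{(zero error)},\qquad
H(F\mid\kappa_1(F))+\mathbb E\log\alpha_1(F)\quad\text{(vanishing error)}.
$$

The second formula assumes i.i.d. input pairs under which every output has positive probability. To our knowledge, neither minimum was previously known for general functions.

Our second result (Theorem 3) gives classes of functions for which both users reach their vanishing-error minima together. For AND with $p=\Pr(F=1)\in(0,1)$, the optimal region is

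$$R_1,R_2\ge h(p)+1-p,$$

where $h$ is the binary entropy function. For independent uniform inputs this is $(11-3\log3)/4\approx1.561$ bits, the rate achieved in [10]. This settles the question left open there.

Our third result (Theorem 4) shows that, for scalar codes, the two individual minima are usually far from compatible. For a Boolean function each is at most $\log m+1$. Yet almost all such functions need $4\log m-2\log\log m-O(1)$ bits in total, even when a small constant error and leakage are allowed.

The scheme is inspired by the generic code of [1], in which Bob sends a permuted, encrypted column and Alice sends a pointer and a key. Padding takes the place of the encryption and removes the key. Our converse builds on *distribution switching*, which Data, Prabhakaran, and Prabhakaran [6] used for zero-error codes and which gave their $\log3$ bound for AND. The new step is to switch distributions when Carol may err, so that Alice's encoder need not be injective.

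## 2 Problem Statement

Let $f:\{0,\dots,m_1-1\}\times\{0,\dots,m_2-1\}\to\mathcal F$ be onto. As in [10], we assume that its table has no two identical rows and no two identical columns, since a user can merge such inputs locally. Logarithms are to base 2. Bold letters denote sequences of length $L$, on which $f$ acts symbol by symbol.

A code of length $L$ consists of:

- a finite common random variable $Z$, independent of the inputs;
- encoders $X_i=X_i(\mathbf W_i,Z)$ with values in sets of size $M_i$, for $i=1,2$;
- a decoder $D(X_1,X_2)\in\mathcal F^L$.

Its rates are $\frac1L\log M_i$, and it is *scalar* if $L=1$. Private randomness can be included in $Z$. We use the security constraint of [10]:

$$
\text{(Security)}\quad\text{the law of }\big(X_1(\mathbf w_1,Z),X_2(\mathbf w_2,Z)\big)\text{ depends only on }f(\mathbf w_1,\mathbf w_2).\tag{1}
$$

A code has *zero error* if Carol is correct for all inputs and all values of $Z$.

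For vanishing error, the input pairs are i.i.d., and $W_1,W_2$ may be correlated. We write $P$ for the law of $F$ and **assume that $P(v)>0$ for all $v\in\mathcal F$**. A pair $(R_1,R_2)$ is achievable if there are secure codes with at most these rates whose error probability tends to 0 as $L\to\infty$. The *$\epsilon$-error rate region* is the closure of the set of achievable pairs.

## 3 The Main Coding Scheme

We describe the scheme that favors Alice. Exchanging rows and columns gives the scheme that favors Bob.

**Definition 1 (Multiplicities and Classes).** For $v\in\mathcal F$, let
$$\alpha_1(v)=\max_{w_2}\big|\{w_1:f(w_1,w_2)=v\}\big|.$$
Join two outputs if they occur in a common column. The connected components are the *column classes*, and $\kappa_1(v)$ is the class of $v$. All entries of a column lie in one class, which we call the class of that column. Define $\alpha_2$ and $\kappa_2$ in the same way from the rows. For $i=1,2$, put

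$$
N_i=\max_k\sum_{v:\,\kappa_i(v)=k}\alpha_i(v),\qquad R_i^*=H(F\mid\kappa_i(F))+\mathbb E\log\alpha_i(F).\tag{2}
$$

**Definition 2 (Padded Column).** Let column $w_2$ have class $k$. A padded column $c_{w_2}$ is a word of length $N_1$ that begins with $f(0,w_2),\dots,f(m_1-1,w_2)$, contains each $v$ of class $k$ exactly $\alpha_1(v)$ times, and has $\bot$ in all remaining positions.

Padded columns always exist, by the definitions of $\alpha_1$ and $N_1$. We fix one for each $w_2$.

**Theorem 1.** *Let $f$ be any function, and let $Z=\pi$ be a uniform permutation of $\{0,\dots,N_1-1\}$. The scalar code*

$$X_1=\pi(W_1),\qquad X_2=c_{W_2}\circ\pi^{-1}\tag{3}$$

*is secure and has zero error, with $M_1=N_1$ and $M_2\le(|\mathcal F|+1)^{N_1}$. Moreover, the pair $\big(R_1^*,\,N_1\log(|\mathcal F|+1)\big)$ lies in the $\epsilon$-error rate region.*

**Example 1.** In Fig. 1 the column classes are $\{0\}$ and $\{1,2,3\}$. We have $\alpha_1(0)=2$, and the other multiplicities are 1, so $N_1=3$. Independent uniform inputs give $P=(\frac13,\frac13,\frac16,\frac16)$ and
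$$R_1^*=\tfrac23H(\tfrac12,\tfrac14,\tfrac14)+\tfrac13=\tfrac43.$$

We use the following form of the Slepian–Wolf theorem [11]. For i.i.d. copies of a finite pair $(U,V)$ and any rate above $H(U\mid V)$, there are deterministic encodings of $\mathbf U$ of that rate from which, given $\mathbf V$, one recovers $\mathbf U$ with vanishing error. If $U$ lies in a finite field, the encodings may be taken linear [12].

*Proof of Theorem 1:* The entry of $X_2$ at position $X_1$ is $c_{W_2}(W_1)=f(W_1,W_2)$, so the code has zero error.

For security, fix inputs with output $v$. The multiset of entries of $c_{w_2}$ depends only on $\kappa_1(v)$. Let $\Omega_v$ be the set of pairs $(j,c)$ such that $c$ is an arrangement of this multiset and $c(j)=v$. The permutations act transitively on $\Omega_v$, and $(X_1,X_2)$ is the image of $(w_1,c_{w_2})\in\Omega_v$ under $\pi$. It is therefore uniform on $\Omega_v$, which proves (1).

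It follows that $X_2$ determines $\kappa_1(F)$ and is independent of $F$ given $\kappa_1(F)$. Also, given $(X_2,F)$, the pointer $X_1$ is uniform on $\alpha_1(F)$ positions. Hence

$$H(X_1\mid X_2)=H(F\mid X_2)+H(X_1\mid X_2,F)=R_1^*.$$

Now apply (3) independently to $L$ input pairs. Bob sends all his codewords, and Alice sends a Slepian–Wolf encoding of hers at any rate above $R_1^*$. The error vanishes. Carol's view is a fixed function of $L$ independent secure transcripts, so (1) still holds exactly. ∎

### 3.1 Converse

No secure code lets Alice send less, however much Bob sends.

**Theorem 2.** *Let $f$ be any function.*

1. *Every secure zero-error code of length $L$ has $M_1\ge N_1^L$.*
2. *Suppose $P(v)>0$ for all $v\in\mathcal F$. For each $\Delta>0$ there is $c>0$ such that every secure code of length $L$ with $\log M_1\le L(R_1^*-\Delta)$ is correct with probability at most $3e^{-cL}$.*

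*The same statements hold for Bob, with $M_2$, $N_2$ and $R_2^*$.*

Before the proof, we explain the idea of the second part through an example.

**Example 2.** Consider AND with independent uniform inputs. By (1), Carol's success probability depends only on the output sequence. We may thus replace the input law by one with masses $\frac14,\frac38,\frac38$ on $(1,1),(0,0),(1,0)$. Alice then holds a uniform hidden bit at every position where the output is 0, which suggests a cost of $h(\frac14)+\frac34$.

The difficulty is that these bits do not affect the output, so Alice might discard them. To rule this out, we resample a fraction $\delta$ of Bob's input. The change of output law costs an exponent of order $\delta^2$. Confusing two distant inputs of Alice costs an exponent of order $\delta$. For small $\delta$, the second effect dominates.

For the rest of Section 3, write $\alpha=\alpha_1$ and $\kappa=\kappa_1$. For each $v$, fix a column $y_v$ that contains $v$ exactly $\alpha(v)$ times, and let $\Phi_v$ be the set of rows where it does. For sequences, put $\Phi_{\mathbf v}=\prod_l\Phi_{v_l}$ and $\alpha(\mathbf v)=|\Phi_{\mathbf v}|$.

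**Lemma 1.** *In a secure code, the law of $X_2(\mathbf w_2,Z)$ depends only on the sequence $\mathbf k$ of classes of the columns in $\mathbf w_2$. We denote it by $\nu_{\mathbf k}$.*

*Proof:* Suppose that two inputs of Bob differ in one position, and that the two columns at this position share an output. We can choose inputs for Alice that make the two output sequences equal. By (1), the two laws of $X_2$ agree. Any two inputs with the same class sequence are joined by a chain of such steps. ∎

*Proof of Theorem 2, part 1:* For each value $z$ of $Z$, Alice's encoder is injective, since any two of her inputs give different outputs for some input of Bob.

Let class $k$ attain $N_1$, and fix $b$ with $\nu_{(k,\dots,k)}(b)>0$. Take any $\mathbf v$ whose entries lie in class $k$. By Lemma 1, some $z$ encodes $(y_{v_1},\dots,y_{v_L})$ as $b$. Under this $z$, the inputs in $\Phi_{\mathbf v}$ give $\alpha(\mathbf v)$ distinct codewords $a$ with $D(a,b)=\mathbf v$. These sets of codewords are disjoint for different $\mathbf v$, so $M_1\ge\sum_{\mathbf v}\alpha(\mathbf v)=N_1^L$. ∎

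*Proof of Theorem 2, part 2:* Fix $\eta\in(0,\frac12)$ such that

$$2h(\eta)+\eta\log(m_1|\mathcal F|)\le\Delta/4.\tag{4}$$

Let $0<\delta\le\min(\eta/2,\Delta/8)$. We will take $\delta$ small, depending only on $f,P,\Delta,\eta$. Recall that a Hamming ball of radius $\eta L$ over $s$ symbols has at most $2^{L(h(\eta)+\eta\log s)}$ elements.

**Step 1: switching the inputs.** We run the code on test inputs, generated independently at each position as follows. Draw $T\sim P$. Given $T$, draw $W_1$ uniformly from $\Phi_T$. Independently of $W_1$, set $W_2=y_T$ with probability $1-\delta$, and otherwise draw $W_2$ uniformly from all columns. Let $K$ be the class of column $W_2$. The test output has law $Q=(1-\delta)P+\delta P'$ for some law $P'$.

By (1), the probability of correct decoding on fixed inputs is a function $s(\mathbf v)$ of their output sequence. The success probabilities for the true and the test inputs are therefore
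$$P_c=\sum_{\mathbf v}P^L(\mathbf v)s(\mathbf v),\qquad Q_c=\sum_{\mathbf v}Q^L(\mathbf v)s(\mathbf v).$$
Since $Q\ge P/2$ and $|P(v)-Q(v)|\le\delta$,
$$\sum_v\frac{P(v)^2}{Q(v)}=1+\sum_v\frac{(P(v)-Q(v))^2}{Q(v)}\le1+C\delta^2,\qquad C=\sum_v\frac2{P(v)}.$$
The Cauchy–Schwarz inequality and $s^2\le s$ give

$$P_c^2\le e^{C\delta^2L}\,Q_c.\tag{5}$$

All probabilities below refer to the test inputs.

**Step 2: reliable inputs.** Put $\theta=2e^{-\delta\eta L/(2m_2)}$. Call $\mathbf w_1$ *reliable for* $(\mathbf t,z)$ if

$$\Pr\Big(D\big(X_1(\mathbf w_1,z),X_2(\mathbf W_2,z)\big)=f(\mathbf w_1,\mathbf W_2)\;\Big|\;\mathbf T=\mathbf t\Big)\ge\theta.\tag{6}$$

The next lemma, proved in Section 3.2, takes the place of injectivity.

**Lemma 2.** *For every $(\mathbf t,z)$ and every codeword $a$, at most $\Lambda=2^{L(\delta+h(\eta)+\eta\log m_1)}$ reliable inputs satisfy $X_1(\mathbf w_1,z)=a$.*

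**Step 3: three unlikely events.**

(i) Carol is correct although $\mathbf W_1$ is not reliable for $(\mathbf T,Z)$. This has probability at most $\theta$, because $\mathbf W_2$ is independent of $(\mathbf W_1,Z)$ given $\mathbf T$.

(ii) The output sequence differs from $\mathbf T$ in more than $\eta L$ positions. Each position differs with probability at most $\delta\le\eta/2$. Hoeffding's inequality bounds the probability by $e^{-\eta^2L/2}$.

(iii) The pair $(\mathbf T,\mathbf K)$ takes a value $(\mathbf t,\mathbf k)$ that violates

$$\frac{\Pr(\mathbf T=\mathbf t\mid\mathbf K=\mathbf k)}{\alpha(\mathbf t)}\le2^{-L(R_1^*-\Delta/2)}.\tag{7}$$

To bound (iii), let $g(t,k)=\log\big(\alpha(t)/\Pr(T=t\mid K=k)\big)\ge0$. As $\delta\to0$, the law of $(T,K)$ tends to that of $(T,\kappa(T))$. So for small $\delta$,
$$\mathbb Eg=H(T\mid K)+\mathbb E\log\alpha(T)\ge R_1^*-\Delta/4.$$
Since $u\log^2u\le2$ on $(0,1]$, we have $\mathbb Eg^2\le B:=2\log^2m_1+4|\mathcal F|$ for every $\delta$. The Chernoff bound, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives
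$$\Pr\Big(\sum_lg(T_l,K_l)\le L(\mathbb Eg-\xi)\Big)\le e^{-L\xi^2/(2B)}.$$
Taking $\xi=\Delta/4$ bounds the probability of (iii) by $e^{-\Delta^2L/(32B)}$.

**Step 4: counting codewords.** Let $\mathcal G$ be the event that Carol is correct and none of (i)–(iii) occurs. Let $n(\mathbf t,b)$ count the codewords $a$ for which $D(a,b)$ is within distance $\eta L$ of $\mathbf t$. For every $b$,

$$\sum_{\mathbf t}n(\mathbf t,b)\le M_12^{L(h(\eta)+\eta\log|\mathcal F|)}.\tag{8}$$

Condition on $\mathbf T=\mathbf t$, $\mathbf W_2$ and $Z$, which fixes $X_2=b$. Then $\mathbf W_1$ is uniform on $\alpha(\mathbf t)$ sequences. By Lemma 2, at most $\Lambda\,n(\mathbf t,b)$ of them lead to $\mathcal G$. By Lemma 1, $X_2$ has law $\nu_{\mathbf k}$ given $(\mathbf T,\mathbf K)=(\mathbf t,\mathbf k)$. Therefore

$$
\begin{aligned}
\Pr(\mathcal G)&\le\Lambda\sum_{\mathbf k}\Pr(\mathbf k)\sum_b\nu_{\mathbf k}(b)\sum_{\mathbf t\text{ satisfying }(7)}\frac{\Pr(\mathbf t\mid\mathbf k)}{\alpha(\mathbf t)}\,n(\mathbf t,b)\\
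&\le\Lambda\,2^{-L(R_1^*-\Delta/2)}\,M_1\,2^{L(h(\eta)+\eta\log|\mathcal F|)}\\
&\le2^{L(\delta+\Delta/4-\Delta/2)}\le2^{-\Delta L/8},
\end{aligned}
$$

where we used (7), (8) and (4). Combining this with Step 3 and (5),

$$P_c^2\le e^{C\delta^2L}\Big(2e^{-\delta\eta L/(2m_2)}+e^{-\eta^2L/2}+e^{-\Delta^2L/(32B)}+2^{-\Delta L/8}\Big).$$

In the parentheses, the first exponent is linear in $\delta$ and the others do not depend on $\delta$. For small $\delta$, all four exceed $C\delta^2$. Hence $P_c^2\le5e^{-2cL}$ for some $c>0$. ∎

**Remark 1.** If $f$ has a feasible expanded function over a structure of size $q$, then Theorem 2 gives $N_1\le q$. So Alice never sends more in (3) than in [10, Theorem 1], and Fig. 1 shows that she may send strictly less.

### 3.2 Proof of Lemma 2

We use the second moment argument behind the Johnson bound. Among the reliable inputs encoded as $a$, choose a maximal family $\mathbf u_1,\dots,\mathbf u_J$ with pairwise distances above $\eta L$. Let $E_j$ be the event in (6) for $\mathbf u_j$. Probabilities are conditioned on $\mathbf T=\mathbf t$.

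For $i\ne j$, the event $E_i\cap E_j$ implies $f(\mathbf u_i,\mathbf W_2)=f(\mathbf u_j,\mathbf W_2)$, because Carol receives the same codewords. At each position where $\mathbf u_i$ and $\mathbf u_j$ differ, some column separates the two rows. Bob's input equals that column with probability at least $\delta/m_2$, independently across positions. Thus
$$\Pr(E_i\cap E_j)\le(1-\delta/m_2)^{\eta L}\le\theta^2/4.$$

Let $S$ be the number of events $E_j$ that occur, and let $\sigma=\mathbb ES\ge J\theta$. Then
$$\sigma^2\le\mathbb ES^2\le\sigma+J^2\theta^2/4\le\sigma+\sigma^2/4.$$
So $\sigma\le4/3$ and $J\le2/\theta\le2^{\delta L}$. By maximality, the $J$ balls of radius $\eta L$ around the $\mathbf u_j$ contain every reliable input encoded as $a$. The lemma follows. ∎

## 4 Generalization

We now consider the two rates together, and then larger numbers of users.

### 4.1 Entire $\epsilon$-error rate regions

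We first recall the notion from [10]. A feasible expanded function over $\mathbb F_q$ or $\mathbb Z_n$ provides injective maps $w_i\mapsto\tilde w_i$, disjoint *confusable sets* $\mathcal S_v$, and a random multiplier $\gamma$. Whenever $f(w_1,w_2)=v$, the sum $\tilde w_1+\tilde w_2$ lies in $\mathcal S_v$ and $\gamma(\tilde w_1+\tilde w_2)$ is uniform on $\mathcal S_v$.

Call it *tight* if $f$ has one column class and one row class, and $\alpha_1(v)=\alpha_2(v)=|\mathcal S_v|$ for all $v\in\mathcal F$. This always holds in the setting of [10, Proposition 1], where $m_1=m_2$ is the size of the structure, because every row and column of sums then lists each element once.

**Theorem 3.** *Suppose $P(v)>0$ for all $v\in\mathcal F$. The $\epsilon$-error rate region is $\{R_1\ge R_1^*,\ R_2\ge R_2^*\}$ in each of the following cases.*

1. *$f$ has a tight feasible expanded function over $\mathbb F_q$, or over $\mathbb Z_n$ with $n$ squarefree. Here $R_1^*=R_2^*=H(F)+\mathbb E\log|\mathcal S_F|$.*
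2. *$f$ is the equality function on any number $m\ge2$ of values. Here $R_1^*=R_2^*=h(p)+(1-p)\log(m-1)$, where $p=\Pr(W_1=W_2)$.*
3. *$f$ takes two values and one of its inputs is binary.*

**Example 3.** For AND, $\alpha_i(0)=2$ and $\alpha_i(1)=1$, so the region is $R_1,R_2\ge H(F)+P(0)$. For the table with rows $(0,0,1)$ and $(0,1,1)$, on which expand-and-randomize is sub-optimal [10, Example 9], the region is $R_1,R_2\ge H(F)+1$.

*Proof of Theorem 3:* Theorem 2 gives the converse. For achievability we use Körner–Marton coding [13], as in [7, 10], applied one coordinate at a time as in [14].

Let $G$ be a product of additive groups of prime fields. Suppose that the users share random maps $\phi,\psi$ into $G$ such that $U=\phi(w_1)+\psi(w_2)$ is uniform on $\mathcal S_{f(w_1,w_2)}$, where the sets $\mathcal S_v$ are disjoint. With an independent uniform $z\in G$, the pair $(\phi(w_1)+z,\psi(w_2)-z)$ is secure. Indeed, its first entry is uniform and independent of its sum $U$.

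Use this code independently at each position, and write $U=(U_1,\dots,U_r)$. For each $j$, both users apply the same linear Slepian–Wolf map, of rate just above $H(U_j\mid U_1,\dots,U_{j-1})$, to their sequences of $j$th coordinates. Carol adds the results and decodes $\mathbf U_1,\dots,\mathbf U_r$ in order. Security is preserved, and both rates approach

$$H(U)=H(F)+\mathbb E\log|\mathcal S_F|.\tag{9}$$

*Case 1.* The additive group has the required form. Take $\phi(w_1)=\gamma\tilde w_1$ and $\psi(w_2)=\gamma\tilde w_2$. By tightness, (9) equals $R_1^*$ and $R_2^*$.

*Case 2.* Write $m=p_1\cdots p_r$ as a product of primes, and let $G=\prod_j\mathbb F_{p_j}$. Adapting [10, Section 4.3], let $\phi$ be a uniform bijection from the inputs to $G$, and let $\psi=-\phi$. Then $U=0$ for equal inputs, and $U$ is uniform on $G\setminus\{0\}$ otherwise. The multiplicities are $1$ and $m-1$, and there is one class of each kind. So (9) equals $R_1^*$ and $R_2^*$.

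*Case 3.* By symmetry, let $W_1$ be binary and $\mathcal F=\{0,1\}$. The columns are distinct elements of $\{00,01,10,11\}$, and at least one is not constant.

If no column is constant, then up to relabeling $f$ is binary equality or $f=W_1$. The former is Case 2. In the latter, source coding by Alice attains $(R_1^*,R_2^*)=(H(F),0)$.

If exactly one column is constant, say $00$, then $f$ is a restriction of ternary equality. There is one class of each kind, with $\alpha_i(0)=2$ and $\alpha_i(1)=1$. The code of Case 2 attains $R_i^*=H(F)+P(0)$.

If two columns are constant, there is one class of each kind and all multiplicities are 2. So $R_i^*=H(F)+1$. Over $\mathbb F_2$, write $F=e+W_1d$, where Bob knows $e$ and $d$. We use the standard masking of a product. With independent uniform common bits $r,s,t$, the users form

$$\text{Alice: }\ a=W_1+r,\quad a'=W_1s+t;\qquad\text{Bob: }\ b=d+s,\quad b'=e+rb+t.$$

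Then $ab+a'+b'=F$, and $(a,b,a')$ is uniform for all inputs. So this scalar code is secure. Over a block, the users send $(\mathbf a,A\mathbf a')$ and $(\mathbf b,A\mathbf b')$, where $A$ is a linear source code for $\mathbf F$ of rate just above $H(F)$. Carol forms the symbol-wise product $\mathbf{ab}$, computes $A(\mathbf{ab})+A\mathbf a'+A\mathbf b'=A\mathbf F$, and decodes. ∎

### 4.2 The total length of scalar codes

For a Boolean function of two $m$-ary inputs, $N_1,N_2\le2m$. Scalar codes for a typical function are far from meeting both bounds at once.

**Theorem 4.** *There is a constant $c>0$ such that, for a fraction $1-o(1)$ of the functions $f:\{0,\dots,m-1\}^2\to\{0,1\}$, every secure zero-error scalar code has*

$$M_1M_2\ge c\,m^4/\log^2m.$$

*The bound still holds if, for $\epsilon=10^{-3}$, Carol may err with probability $\epsilon$ on each input pair, and input pairs with equal outputs may have transcript laws at total variation distance up to $\epsilon$.*

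The bound of [5] studies collisions between two runs of a code. We use many runs. A small random part of Carol's decoding table, together with the parts of these runs that fall in it, predicts a constant fraction of the table of $f$. If $M_1M_2$ is small, this compresses $f$.

*Proof:* Let $m$ be large, and call an input pair a *cell*. By Hoeffding's inequality, a fraction $1-o(1)$ of all functions have the following two properties.

- The number $n$ of cells with value 1 is at least $m^2/3$.
- Any two rows, and any two columns, differ in at least $m/3$ places.

Put
$$J=\left\lfloor\frac{m^2}{2(800\log m)^2}\right\rfloor,\qquad p=(2J)^{-1/2}\ge\frac{800\log m}{m}.$$
Suppose that a function with both properties has a code, in the relaxed sense, with $M_1M_2\le Jm^2/50$. It suffices to show that a vanishing fraction of functions do.

**Step 1: transcripts are spread out.** For a value $z$ of $Z$, call a row or column *clean* if Carol errs on fewer than $m/6$ of its cells. Two clean rows have different codewords, since otherwise they would differ in fewer than $m/3$ places. The same holds for columns. By Markov's inequality, the expected number of cells whose row or column is not clean is at most $12\epsilon m^2$.

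Choose a uniform 1-cell and run the code. Let $\mu(a,b)$ be the probability that the transcript is $(a,b)$ and that the row and column are clean. Then $\mu$ has total mass at least $1-36\epsilon$. Since clean rows, and clean columns, have distinct codewords,

$$\mu(a,b)\le\frac3{m^2},\qquad\sum_b\mu(a,b)\le\frac3m,\qquad\sum_a\mu(a,b)\le\frac3m.\tag{10}$$

For a 1-cell $w$ with transcript law $\tau_w$, define
$$\lambda_w(a,b)=\min\{\tau_w(a,b),\mu(a,b)\}\cdot\mathbf 1[D(a,b)=1].$$
The average transcript law of the 1-cells dominates $\mu$ and is within distance $\epsilon$ of $\tau_w$. Decoding errors remove mass at most $\epsilon$. So $\lambda_w$ has mass at least $1-38\epsilon>0.96$, and it also satisfies (10).

**Step 2: sampling.** Keep each codeword of Alice and each codeword of Bob independently with probability $p$, giving sets $\mathcal A$ and $\mathcal B$. Independently, draw $J$ i.i.d. copies $z_1,\dots,z_J$ of $Z$. Let $E$ be the set of cells whose transcript, under some $z_j$, lies in $\mathcal A\times\mathcal B$ and is decoded as 1.

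For a 1-cell $w$, let $Y=\lambda_w(\mathcal A\times\mathcal B)$. Then $\mathbb EY\ge0.96p^2$. Grouping pairs of transcripts by the codewords they share, (10) gives
$$\mathbb EY^2\le p^4+6p^3/m+3p^2/m^2\le2p^4.$$
Since $Jp^2=1/2$,
$$\Pr(w\in E)\ge\mathbb E\big[1-(1-Y)^J\big]\ge J\,\mathbb EY-\tfrac12J^2\,\mathbb EY^2\ge0.23.$$
A 0-cell lies in $E$ with probability at most $Jp^2\epsilon=\epsilon/2$.

Let $n_1$ and $n_0$ be the numbers of 1-cells and 0-cells in $E$, and put $S_f(E)=n_1/2-n_0$. The two estimates give

$$\mathbb ES_f(E)\ge0.037m^2.\tag{11}$$

**Step 3: describing $E$.** The following binary string $\omega$ determines $E$ without further knowledge of $f$ or of the code. It has three parts.

- A header of fixed length $O(\log m)$ gives $|\mathcal A|$, $|\mathcal B|$ and the number of records.
- A table of $|\mathcal A||\mathcal B|$ bits gives $D$ on $\mathcal A\times\mathcal B$.
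- There is one record for each $j$, each user, and each input whose codeword under $z_j$ was kept. It gives $j$, the user, the input, and the rank of the codeword in $\mathcal A$ or $\mathcal B$.

A record has at most $2m^7$ possible values, so a fixed length of at most $8\log m$ bits suffices. The expected number of records is $2Jmp=m/p$. Hence
$$\mathbb E|\omega|\le p^2M_1M_2+\frac{8m\log m}{p}+O(\log m)\le0.02m^2+O(\log m).$$
By (11), some string $\omega$ describes a set $E(\omega)$ with

$$S_f(E(\omega))-|\omega|\ge0.01m^2.\tag{12}$$

**Step 4: few functions satisfy (12).** The format depends only on $m$, and it is prefix-free because the header determines the length. For a fixed set $E$ and a uniformly random $f$,
$$\mathbb E_f\,2^{S_f(E)}=\left(\frac{2^{1/2}+2^{-1}}2\right)^{|E|}\le1.$$
Kraft's inequality gives $\mathbb E_f\sum_\omega2^{S_f(E(\omega))-|\omega|}\le1$. By Markov's inequality, (12) holds for at most a fraction $2^{-0.01m^2}$ of all functions. ∎

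### 4.3 More users

Suppose that any number of users share $Z$ and each sends one codeword to Carol. Form the table whose rows are Alice's inputs and whose columns are the joint inputs of the others. If the other rates are unrestricted, then Alice's minimum rates are again $\log N_1$ and $R_1^*$, under the assumptions of Section 2 on the rows and on $P$.

For the converse, merge the other users into Bob and apply Theorem 2. Its proof for Alice does not require distinct columns.

For achievability, we use the fact that every finite function of any number of inputs has a secure zero-error code [1, 2]. With fresh randomness, the other users run such a code for the word $X_2$ in (3), treating $\pi$ as an extra input of one of them. The law of their codewords, given all inputs and $\pi$, depends only on $X_2$. The proof of Theorem 1 then applies unchanged.

## 5 Discussion

Padding and permuting attain the minimum rate of one user for every function. The minimum depends on the table only through its multiplicities and classes, and on the input law only through the law of the output. The converse also shows that the compressed algebraic codes of [10] over finite fields are optimal for both users whenever the expansion is tight.

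The entire rate region of a general function remains open. In (3), Bob may pay heavily for Alice's saving, and we do not claim that his rate is the least possible. Theorem 4 shows that some trade-off is unavoidable, but it concerns scalar codes and does not exhibit an explicit function. Finally, Theorem 2 uses perfect security on all inputs, including atypical ones. It does not address the weaker requirement of vanishing average leakage studied in [6].
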